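# A uniform period bound for near-optimal scheduling of invertible plants under long loss bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study static scheduling of $N$ linear plants over $M$ shared channels, each of which may lose up to $\ell$ consecutive packets without acknowledgement. Suppose that the open-loop and closed-loop matrices are invertible and that every plant has dimension at most $\ell+1$. We prove that the best worst-case exponential rate over all static scheduling logics is attained within $\varepsilon$ by a periodic logic of uniformly bounded period. The bound is computable from $\varepsilon,N,M,\ell$ and a bound on the matrices and their inverses. No positivity, irreducibility, nonresonance or genericity is required. Under the same assumptions the optimal rate is continuous, and for rational data it is computable, so stabilizability can be decided whenever the rate is nonzero. For every $\ell$, continuity and the uniform bound both fail in dimension $\ell+4$. The proofs use ergodic theory, linear recurrences and interpolation of Lyapunov ellipsoids.

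## 1. Introduction

In a Networked Control System (NCS), several feedback loops share a communication network. When there are fewer channels than plants, a *scheduling logic* assigns the channels at each instant. A static logic is fixed offline, so it must work for every pattern of data losses that the network can produce.

Kundu and Quevedo (2020) construct periodic logics for ideal channels from cycles on a weighted graph. Dasgupta (2025) poses the problem for channels with at most $\ell$ consecutive unacknowledged losses and proposes a related cycle condition. These works seek sufficient conditions. When such a test fails, one does not learn whether the network is too small or the search too narrow. A converse requires a bound on how much can be gained from schedules longer than those already examined.

There are reasons to doubt that such a bound exists. Without losses, the optimal rate is the logarithm of a lower spectral radius. In general that quantity cannot be approximated by an algorithm (Tsitsiklis and Blondel, 1997), and it is discontinuous already for invertible $2\times2$ matrices (Bochi and Morris, 2015). With losses it becomes a minimax joint spectral radius of the kind studied by Kozyakin (2017), who notes that such radii inherit the discontinuity. In contrast, the ordinary joint spectral radius has uniform finite approximations (Bochi, 2003).

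Known positive results use additional structure. Bochi and Morris (2015) prove continuity under domination. Akian et al. (2025) prove continuity and approximability for perfect-information matrix games with strictly invariant cones. Colcombet and Daviaud (2016) approximate products of tropical matrices. In scheduling, Bahraini et al. (2020) bound the period for an invariance problem that reduces to deadlines, and Zhao et al. (2014) approximate the optimal Kalman filtering cost of a fixed system by periodic schedules. To our knowledge, no uniform period bound was known for the present problem.

We show that the losses themselves supply the missing structure, once a burst can be about as long as the state dimension. Our contributions are as follows.

(a) For invertible plants of dimension at most $\ell+1$, we prove a computable period bound that is uniform over all systems with bounded matrices and inverses (Theorem 1).

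(b) For the same plants we deduce continuity of the optimal rate, an algorithm that settles the scheduling problem whenever that rate is nonzero, and near-optimal co-design over compact semialgebraic sets of gains (Corollary 1).

(c) We show that $\ell+1$ cannot be replaced by $\ell+4$ (Theorem 2).

Section 2 states the problem and Section 3 collects preliminaries. Section 4 contains the results, Section 5 the example behind Theorem 2, and Section 6 concluding remarks. The longer proofs are in Section 7.

*Notation.* $\|\cdot\|$ is the Euclidean norm or its operator norm, and $\mathbb B$ is the closed unit ball. We write $\operatorname{aco}Z$ for the convex hull of $Z\cup(-Z)$ and $\preceq$ for the semidefinite order. Time intervals consist of integers.

## 2. Problem statement

The plants are
$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad x_i(t)\in\mathbb R^{d_i},\quad i=1,\dots,N.$$
If plant $i$ receives a packet at time $t$, then $u_i(t)=K_ix_i(t)$. Otherwise $u_i(t)=0$. Put $C_i=A_i+B_iK_i$.

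Let $\mathcal S$ be the set of $M$-tuples of distinct plants, where $0<M<N$. A *scheduling logic* is a map $\gamma:\mathbb N_0\to\mathcal S$. The $j$-th entry of $\gamma(t)$ is the plant that holds channel $j$. A *loss signal* is a tuple of binary sequences $\kappa_1,\dots,\kappa_M$, where $\kappa_j(t)=1$ means that the packet on channel $j$ is lost. It is *admissible* if no $\kappa_j$ contains $\ell+1$ consecutive ones.

A logic is *stabilizing* if there are class $\mathcal{KL}$ functions $\beta_i$ such that $\|x_i(t)\|\le\beta_i(\|x_i(0)\|,t)$ for all plants, initial states, times and admissible loss signals.

**Problem 1.** Find a stabilizing logic with nearly the best possible decay rate, or establish that no stabilizing logic exists.

We call the NCS *invertible* if all $A_i$ and $C_i$ are invertible. This holds, for example, for sampled continuous-time plants with discrete LQR gains, since $A_i$ is then a matrix exponential and $C_i=(I+B_iR_i^{-1}B_i^\top P_i)^{-1}A_i$. Our positive results do not need $A_i$ to be unstable or $C_i$ to be stable.

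## 3. Preliminaries

### 3.1 Switched system modelling

A *word* is a finite sequence in $\mathcal S$. For a word $w$, let $\mathcal P_i(w)$ be the set of transition matrices of plant $i$ over $w$ under admissible losses. Each is a product of $|w|$ factors from $\{A_i,C_i\}$. Define
$$F_i(w)=\ln\max_{X\in\mathcal P_i(w)}\|X\|,\qquad \lambda_n=\frac1n\min_{|w|=n}\max_iF_i(w).$$
Restrictions of admissible signals are admissible, so $\mathcal P_i(ww')\subseteq\mathcal P_i(w')\mathcal P_i(w)$. Hence $n\lambda_n$ is subadditive. The *optimal rate* is
$$\lambda^*=\lim_n\lambda_n=\inf_n\lambda_n .$$
Repeating a minimizing word of length $n$ gives $\|x_i(t)\|\le \mathrm{const}\cdot e^{\lambda_nt}\|x_i(0)\|$. No logic has a worst-case rate below $\lambda^*$.

The first assertion below is standard; compare Kozyakin (2017, Theorem 4.4).

**Fact 1.** *An invertible NCS has a stabilizing logic if and only if $\lambda^*<0$. If $\lambda^*>0$, then every logic has an unbounded trajectory under some admissible loss signal.*

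*Proof.* If $\lambda_n<0$, repeat a minimizing word. Conversely, a stabilizing logic has $\beta_i(1,n)<1$ for large $n$, so $\lambda_n<0$.

Suppose that all trajectories of some logic are bounded. For each $k$, consider the admissible signals under which all transition matrices from time $0$ have norm at most $k$. These closed sets cover a compact metric space. By Baire's theorem, one of them contains every admissible signal with a certain prefix. After that prefix and one loss-free slot, any admissible signal may follow. Invertibility then bounds all transition matrices from that time onward, so $\lambda^*\le0$. ∎

### 3.2 Classical tools

Let $\Gamma$ be a torsion-free subgroup of $\mathbb C^\times$. A *$\Gamma$-sequence* is a finite sum $j\mapsto\sum_{\alpha\in\Gamma}p_\alpha(j)\alpha^j$ with polynomials $p_\alpha$. These sequences form a ring containing the constants.

**Fact 2** (Skolem–Mahler–Lech; Lech, 1953). *A $\Gamma$-sequence with infinitely many zeros in $\mathbb N_0$ is identically zero.*

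**Fact 3** (Tarski, 1951). *The first-order theory of the ordered field $\mathbb R$ has effective quantifier elimination and is decidable.*

**Fact 4** (Heinz–Kato inequality). *For positive definite $H,H'$ and $0\le\theta\le1$,*
$$\|H'^{-\theta}XH^\theta\|\le\|H'^{-1}XH\|^\theta\,\|X\|^{1-\theta}.$$

Fact 4 is the three-lines theorem applied to $z\mapsto H'^{-z}XH^z$. We also use the theorems of Birkhoff, Burnside, Carathéodory and John. Finally, we use the linear independence of the characters of inequivalent finite-dimensional irreducible representations of a complex algebra.

## 4. Main results

Fix $N,M,\ell$ and put $d=\ell+1$. For an integer $\Lambda\ge1$, let $\mathcal C(\Lambda)$ be the class of invertible NCSs with
$$d_i\le d,\qquad \|A_i^{\pm1}\|\le\Lambda,\qquad\|C_i^{\pm1}\|\le\Lambda\qquad(i=1,\dots,N).$$

**Theorem 1.** *From $N,M,\ell,\Lambda$ and a rational $\varepsilon>0$ one can compute an integer $P$ such that every NCS in $\mathcal C(\Lambda)$ satisfies*
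$$\lambda_P-\varepsilon\le\lambda^*\le\lambda_P .$$

Thus a finite search gives a lower bound on the rate of every static logic, periodic or not.

The proof, in Section 7.3, rests on four lemmas. The first two attach Lyapunov ellipsoids to a schedule and show that, on average, they follow the open-loop motion closely. The third lets us enlarge them into ellipsoids that move at bounded average speed in fixed coordinates. The fourth shortens any schedule certified by such ellipsoids.

The dimension condition enters through the first lemma. It says that admissible loss patterns can imitate a forbidden burst, up to a bounded factor.

**Lemma 1.** *Let $A,C$ have size at most $d$, with $\|A\|,\|C^{-1}\|\le\Lambda$. Put $c=2(4\Lambda^2)^d$. For every vector $x$,*
$$A^dx\in c\cdot\operatorname{aco}\{X_d\cdots X_1x:\ X_k\in\{A,C\},\text{ at least one factor being }C\}.$$

*Proof.* Assume $x\ne0$. Let $Z_j$ be the corresponding hull for products of length $j$, with $Z_0=\{0\}$. Put $\hat Z_j=\operatorname{aco}(Z_j\cup\{A^jx\})$ and $b_j=(4\Lambda^2)^j$. Then $AZ_j\subseteq Z_{j+1}$ and $C\hat Z_j\subseteq Z_{j+1}$. It suffices to show that $A^jx\in2b_jZ_j$ for some $j\le d$.

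Until this happens, we maintain the following property: for some $r>0$, the point $A^jx$ is within distance $r$ of $b_jZ_j$, and $b_jZ_j$ contains the ball of radius $r$ in a $j$-dimensional subspace $U$. It holds for $j=0$ with $r=\|x\|$.

Given the property at $j$, absorb the $U$-component of the error to write
$$A^jx=y+z,\qquad y\in2b_jZ_j,\quad z\perp U,\quad\|z\|\le r.$$
If $z=0$, we are done. Otherwise $z\in(1+2b_j)\hat Z_j$, so $4b_j\hat Z_j$ contains the ball of radius $\|z\|$ in $U+\mathbb Rz$. Applying $C$ shows that $b_{j+1}Z_{j+1}$ contains the ball of radius $\Lambda\|z\|$ in $C(U+\mathbb Rz)$. Also $Ay\in b_{j+1}Z_{j+1}$ and $\|Az\|\le\Lambda\|z\|$. The property therefore holds at $j+1$.

Once $U$ is the whole space, $z$ must vanish. ∎

Put $c_0=dc^d$. Invertible matrices $g_{i,t}$ are *frames* for a finite or infinite schedule $\gamma$ if
$$\|g_{i,t+1}^{-1}A_ig_{i,t}\|\le c_0,\qquad \|g_{i,t}^{-1}Xg_{i,s}\|\le c_0\quad\big(s<t,\ X\in\mathcal P_i(\gamma[s,t))\big).\tag{1}$$
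We measure their departure from the open-loop motion by
$$v_t=\sum_i\ln\big(c_0\|a_{i,t}^{-1}\|\big),\qquad a_{i,t}=g_{i,t+1}^{-1}A_ig_{i,t}.$$
Every summand is nonnegative by (1).

**Lemma 2.** *Consider an NCS in $\mathcal C(\Lambda)$ and a nonempty word $w$ with $F_i(w)\le0$ for all $i$. The periodic repetition $\gamma$ of $w$ has $|w|$-periodic frames for which the mean of $v_t$ over a period is at most $V_0=Nd\ln(c_0\Lambda)$.*

*Proof.* Extend $\gamma$ to $\mathbb Z$, fix a plant and drop its index. As in the usual construction of extremal norms, let $\mathcal E_t$ be the closed convex hull of all sets $X\mathbb B$ with $X\in\mathcal P(\gamma[s,t))$ and $s\le t$. These symmetric bodies are periodic, contain $\mathbb B$, and are bounded because $F(w)\le0$. We need only consider signals whose losses all affect this plant.

First we show that $A\mathcal E_t\subseteq c\,\mathcal E_{t+1}$. Take a generating point $Xx$ of $\mathcal E_t$ and its loss signal. If the plant is unscheduled at $t$, or a further loss is admissible, then $AXx\in\mathcal E_{t+1}$. Otherwise the plant holds one channel throughout $[t-\ell,t]$ and has just suffered a burst of exactly $\ell$ losses. On these $d$ slots we may substitute any pattern containing a delivery. Lemma 1, applied to the state at time $t-\ell$, gives the inclusion.

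Next let $X\in\mathcal P(\gamma[s,t))$. Its signal begins with $k\le\ell$ losses on the channel that the plant held at time $s-1$, where $k=0$ if it held none. Write $X=X'A^k$. The rest of the signal can be appended to any signal that generates a point of $\mathcal E_{s+k}$. Hence $X\mathcal E_s\subseteq c^kX'\mathcal E_{s+k}\subseteq c^d\mathcal E_t$.

John's theorem gives periodic $g_t$ with $g_t\mathbb B\subseteq\mathcal E_t\subseteq\sqrt d\,g_t\mathbb B$, and these satisfy (1). Finally, $c_0\|a_t^{-1}\|\le c_0^d/|\det a_t|$. By periodicity, the mean of $\ln|\det a_t|$ is $\ln|\det A|\ge-d\ln\Lambda$. ∎

A *window* of length $n$ is a word $\gamma[0,n)$ together with frames at times $0,\dots,n$. It is *$V$-tame* if $\sum_{t<n}v_t\le n\ln V$. Given $\eta>0$, call $[s,t)$ *$q$-good* if $q$ divides $s$ and $t$, and
$$\|g_{i,t}^{-1}A_i^{-jq}XA_i^{jq}g_{i,s}\|<(1+\eta)^{t-s}\tag{2}$$
for all $i$, all $X\in\mathcal P_i(\gamma[s,t))$ and all $0\le j<d$. Conjugation by $A_i^{jq}$ amounts to delaying all deliveries by $jq$ slots.

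**Lemma 3.** *From $N,M,\ell,\Lambda$, an integer $V\ge1$ and a rational $\eta\in(0,1)$, one can compute an integer $n$ with the following property. For every NCS in $\mathcal C(\Lambda)$ there is a divisor $q$ of $n$ such that every $V$-tame window of length $n$ contains disjoint $q$-good intervals of total length at least $(1-\eta)n$.*

The last lemma concerns general matrix products. For positive definite $H,H'$, let $\operatorname{dist}(H,H')$ be the least $r$ with $e^{-2r}H^2\preceq H'^2\preceq e^{2r}H^2$. Equivalently, it is the larger of $\ln\|H^{-1}H'\|$ and $\ln\|H'^{-1}H\|$.

A *chain* has letters $k=1,\dots,n$ and finitely many components $i$. It consists of nonempty finite sets $\mathcal X_{k,i}$ of square matrices and positive definite matrices $H_{0,i},\dots,H_{n,i}$ such that
$$\|H_{k,i}^{-1}XH_{k-1,i}\|\le1\qquad(X\in\mathcal X_{k,i}).$$
One component is always a scalar *clock*, with $\mathcal X_k=\{e\}$ and $H_k=e^kH_0$. The *variation* of the chain is
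$$W=\sum_k\max_i\operatorname{dist}(H_{k-1,i},H_{k,i}).$$
The clock ensures that $W\ge n$. For a string $\mathbf k=(k_1,\dots,k_p)$ of letters, in any order and with repetitions allowed, put $\mathcal X_i(\mathbf k)=\mathcal X_{k_p,i}\cdots\mathcal X_{k_1,i}$. The empty string gives $\{I\}$.

**Lemma 4 (Compression).** *From integers $\bar d\ge1$, $L\ge3$ and a rational $\varepsilon\in(0,1]$, one can compute an integer $b$ with the following property. Take any chain whose dimensions sum to at most $\bar d$ and whose sets $\mathcal X_{k,i}$ are bounded in norm by $L$. For every $0<\theta\le\theta_0:=1/(10\bar d)$ there is a string $\mathbf k$ such that*
$$\ln\|H_{n,i}^{-\theta}XH_{0,i}^\theta\|\le\varepsilon\theta W+b\qquad\text{for all }i\text{ and }X\in\mathcal X_i(\mathbf k).\tag{3}$$

For the clock, (3) implies $|\mathbf k|\le2\theta W+b$. Lemmas 3 and 4 are proved in Section 7.

### 4.1 On designing a scheduling logic

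**Algorithm 1.** *Input:* an invertible NCS with rational data and $d_i\le\ell+1$.

1. Compute $\Lambda$ such that the NCS lies in $\mathcal C(\Lambda)$. Set $\varepsilon=1$.
2. Compute $P$ from Theorem 1, a word $w$ attaining $\lambda_P$, and a rational $r$ with $|r-\lambda_P|\le\varepsilon$.
3. If $r<-\varepsilon$, return the periodic repetition of $w$.
4. If $r>2\varepsilon$, return "no stabilizing logic exists".
5. Halve $\varepsilon$ and go to step 2.

**Corollary 1.** *Consider invertible NCSs with $d_i\le\ell+1$.*

*(a) The optimal rate is a continuous function of the matrices. For rational data it is computable to any accuracy.*

*(b) Every answer of Algorithm 1 is correct, and the algorithm terminates if $\lambda^*\ne0$.*

*(c) Let $A_i,B_i$ be rational. Let $\mathcal G$ be a nonempty compact semialgebraic set of gain tuples, defined over $\mathbb Q$, on which every $C_i$ is invertible. For any rational $\varepsilon>0$ one can compute gains in $\mathcal G$ and a periodic logic whose worst-case rate is at most $\min_{\mathcal G}\lambda^*+\varepsilon$.*

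*Proof.* Each $\lambda_P$ is continuous and computable, and Theorem 1 gives locally uniform approximation. This proves (a).

In step 2 we have $\lambda^*-\varepsilon\le r\le\lambda^*+2\varepsilon$. Step 3 applies only if $\lambda_P<0$, and step 4 only if $\lambda^*>0$. One of them applies once $3\varepsilon<|\lambda^*|$. Fact 1 now gives (b).

For (c), use Fact 3 to find one $\Lambda$ valid on $\mathcal G$, and then to minimize the continuous semialgebraic function $e^{P\lambda_P}$ over $\mathcal G$. ∎

By the second part of Fact 1, a negative answer remains correct if the functions $\beta_i$ are allowed to depend on the loss signal.

**Remark 1.** We use the model of Dasgupta (2025), but not its contractivity inequality, which omits the open-loop growth in scheduled slots whose packets are lost. For example, two scalar plants with $A_i=2$, $C_i=1/5$ and $M=\ell=1$ satisfy that inequality because $\ln25>2\ln4$. However, one plant holds at most half the slots and may lose at least half its packets, so $\lambda^*\ge\frac14\ln\frac85>0$.

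### 4.2 Necessity of a dimension condition

**Theorem 2.** *Let $\ell\ge0$, $N=2$ and $M=1$. There are invertible NCSs $\Sigma_k\to\Sigma_\infty$, with plant dimensions $\ell+4$ and $1$, unstable $A_i$ and Schur stable $C_i$, such that*
$$\lambda^*(\Sigma_k)\le-\ln2\quad\text{for all finite }k,\qquad\lambda^*(\Sigma_\infty)\ge\ln2 .$$
*The least period of a stabilizing periodic logic for $\Sigma_k$ tends to infinity.*

In this dimension, therefore, even a fixed stability margin gives no uniform bound on the period.

## 5. Numerical example

Put $m=\ell+1$. The second plant is scalar, with
$$A_2=2^{13},\qquad C_2=2^{13-14m}.$$
The first plant has orthonormal basis $f_0,\dots,f_m,y,z$, with the indices of $f$ read modulo $m+1$. Let $C_1=C/4$, where
$$Cf_j=f_{j+1}\ \ (j\ne m-1),\qquad Cf_{m-1}=f_m+y,\qquad Cy=2y+f_2,\qquad Cz=2z.$$
Then $\|C\|\le3$, and $|\det C|$ equals $2$ if $m=2$ and $4$ otherwise. So $C_1$ is invertible and Schur stable.

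With $R_\alpha$ denoting rotation through $\alpha$ in the $(y,z)$-plane, the system $\Sigma_k$ has
$$A_1=\operatorname{diag}\big(2^9,\ 2^{-11}I_m,\ 2^{-6}R_{\pi/(2k)}\big).$$
In $\Sigma_\infty$ the rotation is the identity. We take $B_i=I$ and $K_i=C_i-A_i$.

Serving the first plant for $m$ slots moves its unstable mode $f_0$ into the stable modes. In $\Sigma_\infty$, the next service can bring it straight back through $y$. In $\Sigma_k$, the scheduler can first wait for a quarter turn, which delays the return by a full round. Section 7.4 proves that this changes the optimal growth factor per slot from at least $2$ to at most $1/2$. The use of a slow rotation follows Bochi and Morris (2015, Example 1.1). The cycle $f_0,\dots,f_m$ makes the cancellation survive every admissible loss pattern.

## 6. Concluding remarks

For invertible plants of dimension at most $\ell+1$, the optimal static scheduling rate is uniformly approximated by a finite problem. The largest dimension for which this holds lies between $\ell+1$ and $\ell+3$, and we have not determined it exactly.

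Our bound $P$ is computable, but the proof gives no practical estimate of it. Singular matrices, such as those produced by deadbeat gains, are not covered. Algorithm 1 does not decide the boundary case $\lambda^*=0$.

## 7. Proofs of our results

### 7.1 Proof of Lemma 3

For fixed $n$ there are finitely many choices of dimensions, words, loss signals, divisors and families of intervals. The assertion for that $n$ is therefore a first-order sentence over $\mathbb R$. By Fact 3, it suffices to prove that it holds for some $n$.

Suppose that it fails for every $n=\nu!$, as witnessed by systems $\Sigma^\nu\in\mathcal C(\Lambda)$. Pass to a subsequence on which the dimensions are constant and the matrices converge. The eigenvalues of the limiting matrices $A_i$ generate a finitely generated subgroup of $\mathbb C^\times$. Let $q$ be the order of its torsion subgroup. Its $q$-th powers form a torsion-free group $\Gamma$. For each large $\nu$, choose a tame window of $\Sigma^\nu$ that violates the conclusion for this $q$.

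**Step 1: a stationary limit.** We argue as in Furstenberg's correspondence principle. Encode slot $t$ by
$$\xi_t=\big(\gamma(t),(a_{i,t},E_{i,t})_i\big),\qquad E_{i,t}=g_{i,t}^{-1}A_i^{-1}C_ig_{i,t}.$$
Let $a_{i,t}$ range over the closed ball of radius $c_0$, and $E_{i,t}$ over the one-point compactification of the matrix space. The space of sequences $(\xi_t)_{t\ge0}$ is then compact and metrizable.

Repeat the code of the $\nu$-th window periodically. Let $\mu_\nu$ be the uniform measure on its $\nu!/q$ shifts by multiples of $q$. Along a further subsequence, $\mu_\nu$ converges weakly to a measure $\mu$ invariant under the shift by $q$. Each $v_t$ is continuous with values in $[0,\infty]$, so tameness gives $\int\sum_{t<q}v_t\,d\mu\le q\ln V$.

By Birkhoff's theorem, almost every $\xi$ lies in the support of $\mu$ and has these properties:

- **(B1)** All $a_{i,t}$ are invertible, and $m^{-1}\sum_{t<m}v_t$ has a finite limit.
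- **(B2)** For each member of a fixed countable base that contains $\xi$, the return times in $q\mathbb N_0$ have a positive limiting density.

Fix such a $\xi$. Since it lies in the support, it is a limit of codes of genuine subwindows whose lengths tend to infinity, with $\nu\to\infty$. Call these the *approximants*, and start their time at $0$.

Fix a plant and drop its index. Define
$$\Phi_t=a_{t-1}\cdots a_0,\qquad D_t=\Phi_t^{-1}E_t\Phi_t,\qquad \|Y\|_{s\to t}=\|\Phi_tY\Phi_s^{-1}\|,$$
where $D_t$ is defined when $E_t\ne\infty$. Thus $\|\cdot\|_{s\to t}$ is the operator norm for the Euclidean norms $|x|_t=\|\Phi_tx\|$. Write $\|\cdot\|_t$ for $\|\cdot\|_{t\to t}$.

In an approximant, $D_t=g_0^{-1}A^{-t-1}CA^tg_0$. So if $X\in\mathcal P(\gamma[s,t))$ has deliveries at $t_1<\dots<t_k$, then
$$\|g_t^{-1}A^{-jq}XA^{jq}g_s\|=\|D_{t_k+jq}\cdots D_{t_1+jq}\|_{s\to t}.\tag{4}$$

**Step 2: the delayed factors are finite.** Call a time *active* if the plant is scheduled in $\xi$ somewhere in its residue class modulo $q$. By (B2), the plant is scheduled infinitely often in each active class. At a scheduled time, $\|a_tE_t\|\le c_0$ in the approximants by (1), so their matrices $D_t$ stay bounded.

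Fix an active residue $r$. In each approximant, $j\mapsto D_{r+jq}$ satisfies the linear recurrence given by the characteristic polynomial of $Z\mapsto A^{-q}ZA^q$. These polynomials converge to a polynomial of degree at most $d^2$ with roots in $\Gamma$.

Suppose that $\max_{j<d^2}\|D_{r+jq}\|$ were unbounded along the approximants. Dividing by it and taking a subsequential limit would give a nonzero solution of the limiting recurrence that vanishes at every scheduled time in the class. This contradicts Fact 2.

Consequently, for $\xi$ itself, $D_t$ is finite at all active times and obeys the limiting recurrence on each active class. Passing to the limit in (1) and (4) gives
$$\|D_{t_k}\cdots D_{t_1}\|_{s\to t}\le c_0\tag{5}$$
for each admissible set of deliveries in $[s,t)$. In an approximant, delaying all factors by $q$ is a conjugation. Hence, for arbitrary active times $u_1,\dots,u_k$,
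$$\operatorname{tr}(D_{u_k+q}\cdots D_{u_1+q})=\operatorname{tr}(D_{u_k}\cdots D_{u_1}).\tag{6}$$

**Step 3: individual factors are subexponential.** For fixed $R$, we claim that, as $m\to\infty$,
$$\|D_u\|_t\le e^{o(m)}\quad\text{uniformly for }t\le m\text{ and active }u\text{ with }|u-t|\le R.\tag{7}$$
Choose a basic neighbourhood of $\xi$ on which $D_u$ is defined and bounded for each active $u<qd^2$. Let $t'$ be the last return time to it with $t'\le\min(t,u)$. By (B2), $t-t'=o(m)$ uniformly.

In each active class, the first $d^2$ terms from time $t'$ onward are bounded in $\|\cdot\|_{t'}$ by a constant. The recurrence therefore gives $\|D_u\|_{t'}\le e^{o(m)}$. Changing from $\|\cdot\|_{t'}$ to $\|\cdot\|_t$ costs a factor at most $\exp\sum_{t'\le s<t}v_s$, which is $e^{o(m)}$ by (B1). This proves (7).

**Step 4: delays on irreducible factors.** Take a composition series of the complexified state space for the matrices $D_u$ with $u$ active. For each factor $U$ and each $j\ge0$, the assignment $u\mapsto D_{u+jq}|_U$ defines a representation $\pi_{U,j}$ of the free unital algebra on the active times. The recurrence has nonzero constant term, so the delayed matrices have the same linear span as the original ones. Thus every $\pi_{U,j}$ is irreducible.

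By (6), the character of $\bigoplus_U\pi_{U,j}$ does not depend on $j$. Each $\pi_{U,j}$ is therefore equivalent to one of the finitely many $\pi_{U',0}$. For fixed $U$ and a fixed monomial, the trace under $\pi_{U,j}$ is then a $\Gamma$-sequence in $j$ that takes finitely many values. By Fact 2 it is constant. Hence $\pi_{U,1}$ and $\pi_{U,0}$ are equivalent, and there is $h\in GL(U)$ with
$$D_{u+q}|_U=h\,D_u|_U\,h^{-1}\qquad\text{for every active }u.$$

By Burnside's theorem, $h$ and $h^{-1}$ are polynomials in finitely many $D_u|_U$. Conjugating by $h^k$ shows that they are the same polynomials in the $D_{u+kq}|_U$. Give $U$ the subquotient norms induced by $|\cdot|_t$. Taking $k=\lfloor t/q\rfloor$ and using (7), we get $\|h^{\pm1}\|_t\le e^{o(m)}$ for $t\le m$. With (5), this yields
$$\big\|(D_{t_k+jq}\cdots D_{t_1+jq})|_U\big\|_{s\to t}\le e^{o(m)},\tag{8}$$
uniformly for $j<d$, $[s,t)\subseteq[0,m)$ and admissible deliveries in $[s,t)$.

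**Step 5: the full product.** A delayed product over $[0,m)$ has the form $Y_{m-1}\cdots Y_0$, with $Y_t\in\{I,D_{t+jq}\}$. By (1) and (7), $\|Y_t\|_{t\to t+1}\le e^{o(m)}$.

For each $t$, split the composition series orthogonally with respect to $|\cdot|_t$. Write $Y_t$ as a block diagonal part plus a strictly block triangular part, and expand the product. Terms with $d$ or more strictly triangular factors vanish, so at most $(m+1)^d$ terms remain. Each has fewer than $d$ such factors and at most $d$ block diagonal stretches, which are bounded by (8). Therefore
$$\|D_{t_k+jq}\cdots D_{t_1+jq}\|_{0\to m}\le e^{o(m)}.\tag{9}$$

For a multiple $m$ of $q$, let $O_m$ be the set of sequences for which the left side of (9) is defined and less than $(1+\eta)^m$, for all plants, all admissible deliveries and all $j<d$. This set is open and depends only on the first $m+dq$ coordinates. By (9), almost every $\xi$ lies in $O_m$ for all large such $m$. Fix $m$ with $\mu(O_m)>1-\eta/2$. Then $\mu_\nu(O_m)>1-\eta/2$ for large $\nu$.

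Discard the boundedly many starting points near the end of the window. By (4), for large $\nu$ at least $(1-\eta)\nu!/q$ intervals $[s,s+m)$ are $q$-good. Their starting points lie in $m/q$ residue classes modulo $m$. One class supplies disjoint good intervals of total length at least $(1-\eta)\nu!$. This contradicts the choice of the window. ∎

### 7.2 Proof of Lemma 4

Fix $\bar d$. We use induction on the sum of (dimension $-\,1$) over the components, for all $L$ and $\varepsilon$ at once.

Put $\varepsilon'=\varepsilon/4$ and $\delta=1/(100L)$. Write $W(s,t)$ for the variation between positions $s$ and $t$. Let $G_k$ be the largest logarithmic ratio of consecutive eigenvalues of any $H_{k,i}$, with $G_k=0$ if all components are scalar. Then
$$\|H_{k,i}\|\,\|H_{k,i}^{-1}\|\le e^{\bar dG_k}.\tag{10}$$

**Step 1: a subchain that is short compared with its gap.** Suppose that $s<t$ and $W':=W(s,t)\le\delta G$, where $G=G_s$. Since $W'\ge1$, we have $G\ge100L$. In particular, this case does not occur when all components are scalar.

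Take a component that attains $G$ and drop its index. In an orthonormal eigenbasis, $H_s=\operatorname{diag}(H_s',H_s'')$ with $\|H_s''\|\|H_s'^{-1}\|=e^{-G}$. For $s\le k\le t$, use the block Cholesky factorization
$$H_k^2=S_k\hat H_k^2S_k^\top,\qquad \hat H_k=\operatorname{diag}(H_k',H_k''),\qquad S_k=\begin{pmatrix}I&0\\T_k&I\end{pmatrix}.$$
Here $H_k'^2$ is the leading block of $H_k^2$, and $H_k''^2$ is its Schur complement. Both operations are monotone and homogeneous, so they do not increase distances.

The matrix $Z=H_s^{-1}H_k^2H_s^{-1}$ has spectrum in $[e^{-2W'},e^{2W'}]$, and $T_k=H_s''Z_{21}Z_{11}^{-1}H_s'^{-1}$. Hence
$$\|T_k\|\le e^{4W'-G}\le\omega:=e^{-G/2}.$$

For $X\in\mathcal X_k$, put $Y=S_k^{-1}XS_{k-1}$. Since $H_k^{-1}S_k\hat H_k$ is orthogonal, $\|\hat H_k^{-1}Y\hat H_{k-1}\|\le1$. In particular $\|Y_{21}\|\le e^{2W'-G}\le\omega$. Let $\tilde Y$ be $Y$ with that block set to zero. Then
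$$\|\tilde Y-X\|\le4L\omega,\qquad\|\tilde Y\|\le2L.$$

Replace this component by two, with matrices $Y_{11}$ and $Y_{22}$ and ellipsoids $H_k'$ and $H_k''$. The result is a chain with norm bound $2L$ and variation at most $W'$. By induction it has a string $\mathbf k$ satisfying (3) with accuracy $\varepsilon'$ and a computable constant $b'$. Its length $p$ is at most $2\theta W'+b'$, so
$$(6L)^p\le\beta e^{\theta G/2},\qquad\beta:=(6L)^{b'}.$$

Let $X\in\mathcal X(\mathbf k)$ be a product in the original component, and let $\tilde Y$ now denote the corresponding block triangular product. Telescoping gives
$$\|\tilde Y\|\le(2L)^p,\qquad\|S_t^{-1}X-\tilde Y\|\le(2p+1)(2L)^p\omega\le(6L)^p\omega .$$
We bound $\hat H_t^{-\theta}S_t^{-1}XH_s^\theta$ by three contributions:

- The diagonal blocks of $\tilde Y$ contribute at most $e^{\varepsilon'\theta W'+b'}$.
- Its upper right block contributes at most $e^{\theta(W'-G)}\beta e^{\theta G/2}\le\beta$.
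- By (10) and $\theta\le\theta_0$, the error contributes at most $e^{\theta(W'+\bar dG)}\beta e^{\theta G/2}\omega\le\beta$.

Fact 4 gives $\|H_t^{-\theta}S_t\hat H_t^\theta\|\le\|S_t\|^{1-\theta}\le2$. The subchain therefore satisfies (3) with accuracy $\varepsilon'$ and constant $\ln(6\beta)$.

**Step 2: pieces and groups.** Put $k_0=0$. Given $k_j<n$, let $k_{j+1}$ be the first $k>k_j$ with $W(k_j,k)>\delta G_{k_j}$, or $n$ if there is none. This divides the chain into $J$ *pieces*.

A piece without its last letter is either empty or covered by Step 1. Keeping the last letter costs at most $\ln L$ in (3), by Fact 4. Bounds of the form (3) add when strings for consecutive subchains are concatenated. So every piece satisfies (3) with accuracy $\varepsilon'$ and constant $b_1=\ln(6\beta L)$. In the all-scalar case every piece is a single letter, and we take $b_1=\ln L$ without using induction.

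By construction, $\sum_{j\le J-2}G_{k_j}\le W/\delta$. Let $m=\lceil2\bar d/(\delta\varepsilon)\rceil$. Among the indices $j\le J-2$, choose the residue class modulo $m$ with the smallest sum, and call its positions $k_j$ the *cuts*. Then
$$\sum_{\text{cuts }k}\bar dG_k\le\varepsilon W/2.\tag{11}$$
The cuts divide the chain into *groups* of at most $m+1$ pieces. For every $\theta\le\theta_0$, each group satisfies (3) with accuracy $\varepsilon'$ and constant $b_2=(m+1)b_1$. If there are fewer than two cuts, we are done.

**Step 3: resampling the inner groups.** Put $R=b_2/(\varepsilon'\theta_0)$. Consider a group $g$ between consecutive cuts $s$ and $t$. Let $W_g$ be its variation and $\Delta_{g,i}=\ln(\|H_{t,i}\|/\|H_{s,i}\|)$.

If $W_g\le R$, let $\theta_g=1$ and let $\mathbf k_g$ be the group itself. Otherwise let $\theta_g=\theta_0R/W_g$, so that $b_2=\varepsilon'\theta_gW_g$, and take $\mathbf k_g$ from Step 2 with parameter $\theta_g$. In both cases $|\mathbf k_g|\le R$. By (10), every $X\in\mathcal X_i(\mathbf k_g)$ satisfies
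$$\ln\|X\|\le z_{g,i}:=\min\big\{R\ln L,\ \theta_g(\Delta_{g,i}+\bar dG_s+2\varepsilon'W_g)\big\}.$$

The vectors $z_g$ have at most $\bar d$ coordinates. By Carathéodory's theorem for cones,
$$\sum_g\frac\theta{\theta_g}z_g=\sum_g\alpha_gz_g$$
with all $\alpha_g\ge0$ and at most $\bar d$ of them nonzero. Concatenate $\lceil\alpha_g\rceil$ copies of each $\mathbf k_g$. Every resulting product in component $i$ satisfies
$$\ln\|X\|\le\sum_g\frac{\theta}{\theta_g}z_{g,i}+\bar dR\ln L.$$

Now let $s$ and $t$ be the first and last cuts. By (10),
$$\ln\big(\|H_{t,i}^{-\theta}\|\|H_{s,i}^\theta\|\big)\le\theta\Big(\bar dG_t-\sum_g\Delta_{g,i}\Big).$$
Adding the last two inequalities cancels the terms $\Delta_{g,i}$. Using (11), we obtain
$$\ln\|H_{t,i}^{-\theta}XH_{s,i}^\theta\|\le\theta\big(\varepsilon W/2+2\varepsilon'W(s,t)\big)+\bar dR\ln L.$$
Attaching the strings for the two outer groups proves (3) for any $b\ge2b_2+\bar dR\ln L$. All constants are given by a computable recursion. ∎

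### 7.3 Proof of Theorem 1

Assume $\varepsilon\le1$. Multiplying all $A_i,C_i$ by one positive scalar shifts all $\lambda_n$ by the same amount, and $|\lambda^*|\le\ln\Lambda$. After replacing $\Lambda$ by $2\Lambda^2$, we may therefore assume that $\lambda^*=-\varepsilon/2$.

We will find a nonempty word $w'$, of length at most a computable $P_0$, with
$$F_i(w')\le\varepsilon|w'|/2\qquad\text{for all }i.\tag{12}$$
Subadditivity then proves the theorem with $P=P_0!$.

Choose a nonempty word $w$ with all $F_i(w)\le0$, and take $\gamma$ and its frames from Lemma 2. Put
$$c_1=\lceil\ln c_0+d\ln(2\Lambda)\rceil,\qquad\eta=\frac{\varepsilon}{16c_1},$$
and choose an integer $V$ with $\ln V\ge V_0/\eta$. Take $n$ and $q$ from Lemma 3.

Let $T$ be a large multiple of $n|w|$, and divide $[0,T)$ into windows of length $n$. By Markov's inequality, all but a fraction $\eta$ of them are $V$-tame. So there are disjoint $q$-good intervals $[s_k,t_k)$, $k=1,\dots,r$, listed in increasing order, that cover at least $(1-2\eta)T$ slots.

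**Slowly moving ellipsoids.** For each plant, with its index omitted, define
$$J_t=\Big(\sum_{j=0}^{d_i-1}A^{jq}g_tg_t^\top(A^{jq})^\top\Big)^{1/2}.$$
Comparing these sums term by term shows that every matrix $X$ satisfies
$$\|J_t^{-1}XJ_s\|\le\max_{j<d_i}\|g_t^{-1}A^{-jq}XA^{jq}g_s\|.\tag{13}$$

By Cayley–Hamilton, multiplication by $A^{\pm q}$ acts on the list $(A^{jq}g_t)_{j<d_i}$ through a companion matrix of norm at most $(1+\Lambda^q)^d$. Thus $\|J_t^{-1}A^{\pm q}J_t\|\le(2\Lambda)^{dq}$. Combining this with (13) for $X=A^{\pm q}$ gives
$$\|J_{t+q}^{-1}J_t\|\le e^{c_1q},\qquad\|J_t^{-1}J_{t+q}\|\le\exp\Big(c_1q+\sum_{t\le s<t+q}v_s\Big).\tag{14}$$
On the good intervals, (2) and (13) give
$$\|J_{t_k}^{-1}XJ_{s_k}\|\le e^{\eta(t_k-s_k)}\qquad\big(X\in\mathcal P(\gamma[s_k,t_k))\big).\tag{15}$$

**A chain of good intervals.** We delete all other slots, paying for them with the first inequality in (14). Let $\varphi(0)=0$, and let $\varphi$ have slope $\eta-\varepsilon/2$ on the good intervals and slope $c_1$ elsewhere. Then
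$$\varphi(T)\le(-\varepsilon/2+4c_1\eta)T=-\varepsilon T/4.$$
Put $\tau_0=0$, $\tau_k=t_k$ for $0<k<r$, and $\tau_r=T$. Define
$$\mathcal X_{k,i}=e^{-\varepsilon(t_k-s_k)/2}\,\mathcal P_i(\gamma[s_k,t_k)),\qquad H_{k,i}=e^{\varphi(\tau_k)}J_{i,\tau_k},$$
and add a clock. By (14) and (15), this is a chain. Its variation is at most $V_1T$, where $V_1$ is a fixed integer with $V_1\ge1+2c_1+V_0$. By periodicity, $H_{r,i}=e^{\varphi(T)}H_{0,i}$ for every plant.

**Compression.** Apply Lemma 4 with $\bar d=Nd+1$, $L=3\Lambda^n$ and accuracy $\varepsilon/(8V_1)$, obtaining $b$. Put $\Theta=8(b+2)/\varepsilon$ and $\theta=\Theta/T$. Neither $\Theta$ nor the matrices $H_{0,i}$ depend on $T$. We may therefore take $T$ so large that $\theta\le\theta_0$ and $\|H_{0,i}^\theta\|\|H_{0,i}^{-\theta}\|\le e$.

The resulting string $\mathbf k$ has at most $2\Theta V_1+b$ letters. For every plant and every $X\in\mathcal X_i(\mathbf k)$,
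$$\ln\|X\|\le1+\theta\varphi(T)+\frac{\varepsilon\Theta}8+b\le-1.$$
In particular, $\mathbf k$ is nonempty. Replace each letter $k$ by the word $\gamma[s_k,t_k)$, which has at most $n$ slots. The concatenation $w'$ satisfies (12) and has length at most
$$P_0=\lceil n(2\Theta V_1+b)\rceil.$$
This number is computable from $N,M,\ell,\Lambda,\varepsilon$. It does not depend on the system, or on $w$, $q$ or $T$. ∎

### 7.4 Proof of Theorem 2

We use the systems of Section 5.

**The limiting system.** Take a word of length $n$ that gives a fraction $\sigma$ of its slots to plant 1. In each maximal run of plant 2, deliver only every $m$-th packet. This is admissible and gives
$$F_2\ge(14\sigma-1)\,n\ln2.$$

For plant 1, lose all packets in its runs shorter than $m$ and no other packets. Suppose that its remaining runs occupy $\sigma'n\le\sigma n$ slots. All matrices are nonnegative. For $p\ge m$, the entries of $C^p$ from $f_0$ to $y$ and from $y$ to $f_0$ are at least $1$.

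Follow the two paths that start at $f_0$ and at $y$ and exchange places in every remaining run. The product of their weights is at least $2^{3(1-\sigma')n}4^{-2\sigma'n}$. Hence
$$F_1\ge\tfrac12(3-7\sigma)\,n\ln2.$$
If $\sigma\ge1/7$, the bound on $F_2$ is at least $n\ln2$. Otherwise the bound on $F_1$ is. Thus $\lambda^*(\Sigma_\infty)\ge\ln2$.

**The perturbed systems.** Fix $k$. Serve plant 1 for $m$ slots and then plant 2 for $n$ slots, where $n\equiv k\pmod{4k}$, and repeat. Plant 2 receives at least $\lfloor n/m\rfloor$ packets per period, so its gain per period is $O(2^{-n})$.

The transition matrix of plant 1 over a period is $A_1^nX$, where $X$ has $m$ factors and at least one of them is $C_1$. Two properties hold for every such $X$.

- $Xf_0\in\operatorname{span}(f_1,\dots,f_m,y)$. Indeed, $j<m$ deliveries give a multiple of $f_j$, and $m$ deliveries give a multiple of $f_m+y$.
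- $Xz\perp f_0$. Indeed, reaching $f_0$ from the $(y,z)$-plane needs $m$ deliveries, and $C^mz=2^mz$.

The matrix $A_1^n$ interchanges the lines through $y$ and $z$. Therefore the entries of $A_1^nX$ from $f_0$ to $f_0$, from $f_0$ to $y$, and from $z$ to $f_0$ all vanish.

Let $\Delta$ be diagonal, with entry $1$ at $f_0$, entry $2^{-5n}$ at $z$, and entry $2^{-10n}$ elsewhere. The entries in each row of $\Delta^{-1}A_1^nX\Delta$ are $O(2^{\alpha n})$, with $\alpha$ as follows:

| row | $f_0$ | $z$ | $y$ | $f_1,\dots,f_m$ |
|---|---|---|---|---|
| $\alpha$ | $9-10$ | $-6+5$ | $-6-5+10$ | $-11+10$ |

In each case $\alpha=-1$, and the implied constants do not depend on $n$. So all period maps have norm $O(2^{-n})$ in one common norm. Letting $n\to\infty$ gives $\lambda^*(\Sigma_k)\le-\ln2$.

**The period.** A stabilizing periodic logic must serve both plants. Shift it so that its period word $w$ starts with plant 1 and ends with plant 2. For each plant, the losses in different periods can then be chosen independently. Its worst-case growth factor per period is therefore the joint spectral radius of $\mathcal P_i(w)$, which is continuous in the matrices (Heil and Strang, 1995).

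At $\Sigma_\infty$ this radius is at least $2^{|w|}$ for one of the plants. Hence each fixed $w$ fails to stabilize $\Sigma_k$ for large $k$. There are finitely many words of each length, so the least stabilizing period tends to infinity. ∎
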